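\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ran}{\mathcal{R}}
\newcommand{\Nm}{\mathcal{N}}
\newcommand{\Adv}{\mathrm{Adv}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\dist}{\mathrm{dist}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Entrywise Error Analysis of the Critic in\\ Online Neural Actor-Critic Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
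We prove that, in the infinite-width limit of the online neural actor-critic algorithm, the error of the critic at a state-action pair is at most a constant times the actor learning rate divided by the stationary probability of that pair. The neural tangent kernel couples all pairs, and earlier bounds were governed by the least visited one. Our bound needs no exploration, and its constant does not depend on the transition probabilities. It extends to every linear critic on a finite state-action space, and it is sharp for slowly varying policies. We then determine the exact order of the policy gradient at the final iterate. It is the square of the bound previously known for the best iterate. Finally, we prove a time-averaged form of the critic bound for finite networks, over a horizon polynomial in the width, with no projection and no mixing assumption.
\end{abstract}

\section{Introduction}

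In an online actor-critic algorithm, the critic learns the value of a changing policy from samples which that policy generates. Lam, Sirignano and Wang \cite{LSW} proved that, when the actor and critic are wide single-layer networks, their outputs follow an ordinary differential equation (ODE). This ODE contains a matrix $A$, the neural tangent kernel (NTK), which is absent from the tabular limit \cite{WS}. Through $A$, an update at one state-action pair moves the critic at all the others.

The analysis in \cite{LSW} measures the critic error in a single norm, which contracts at a rate set by the least visited pair. For a power-law actor learning rate $\zeta_t$ and exploration rate $\eta_t$, it gives an error of order $\zeta_t/\eta_t^{n_0}$, where $n_0$ is a number of steps that connects any two states. If exploration decays too quickly, this bound is void, and the critic may well be wrong at rare pairs. The kernel then raises the following question.
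\begin{quote}
\emph{Do the errors at rarely visited pairs spoil the critic at the pairs that are visited often?}
\end{quote}
We show that they do not. Let $g_t$ be the sampling policy, $\pi^{g_t}$ its stationary distribution and $V^{g_t}$ its action-value function. The limit critic $Q_t$ satisfies
\begin{equation}\label{eq:intro}
|Q_t(\xi)-V^{g_t}(\xi)|\le C\min\Big\{1,\ \frac{\zeta_t}{\pi^{g_t}(\xi)}\Big\}
\end{equation}
for every pair $\xi$ and all $t\ge1$. This holds for every exploration schedule considered in \cite{LSW}, and also with no exploration. The ratio in \eqref{eq:intro} is the lag one expects from a table entry which is updated at rate $\pi^{g_t}(\xi)$ towards a target moving at speed $\zeta_t$. The kernel costs only a constant factor.

Three further results accompany \eqref{eq:intro}. Along slowly varying periodic policies, we find the exact threshold on the exploration rate for convergence of the whole critic. For the actor, we obtain matching upper and lower bounds on the final policy gradient. For finite networks, we prove a time-averaged version of \eqref{eq:intro} with empirical visit frequencies in place of $\pi^{g_t}$.

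\subsection{Literature Review: Error Bounds for the Critic}

\paragraph{ODE limits}
The closest work is \cite{LSW}, which builds on \cite{WS}. Georgoudios, Sirignano and Spiliopoulos \cite{GSS} treat other normalisations and derive expansions in the width on fixed time intervals. They take an exploration rate that decays more slowly than any power of $t$. These critic bounds all rely on a lower bound for the smallest stationary probability.

\paragraph{Finite time analysis}
Tracking bounds for linear critics, such as \cite{Wu,OG}, assume that the temporal difference (TD) matrix is definite uniformly over policies. For an action-value critic with full-rank features, this means that $\min_\xi\pi^g(\xi)$ is bounded below, which fails as a softmax policy concentrates. Nanda and Chen \cite{NC} and Hamza and Chen \cite{HC} weaken the assumptions for tabular methods, the latter using a fixed behaviour policy.

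For a fixed policy, bounds that avoid the smallest eigenvalue are known for the weighted mean square error of averaged iterates \cite{BRS,Cai,LO}. They rest on an energy estimate that goes back to Tsitsiklis and Van Roy \cite{TVR}. For a moving policy and a bounded critic, that estimate bounds the time average of the weighted \emph{squared} error by that of $\zeta_t$. At a well visited pair this gives order $\zeta_t^{1/2}$ on average, whereas \eqref{eq:intro} gives order $\zeta_t$ at every time. We know of no earlier entrywise tracking bound under function approximation.

\paragraph{Products of projections}
One of our tools is a boundedness lemma in the tradition of the perceptron cycling theorem \cite{BL} and of results on projections onto finitely many affine subspaces \cite{ADW,Mesh,BT}. The idea of organising the proof by the dimension of subspaces comes from that literature. The dual of the lemma is a relative of the absolute convergence theorem of G\"unt\"urk and Thao \cite{GT}. Gordon \cite{Gordon} proved boundedness for SARSA with policies frozen during episodes. We need a non-symmetric version that also covers the adjoint equation, and we give a full proof.

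\paragraph{Rates for softmax policies}
For tabular softmax policies with exact gradients, Mei et al.\ proved upper and lower bounds of order $1/t$ \cite{Mei20} and bounded the Hessian by the gradient \cite{Mei21}. We use a bound of the second kind, for an arbitrary initial distribution. With non-tabular features the limit can be suboptimal \cite{Lin}, and we make no claim of global optimality.

\subsection{Our Mathematical Approach}

The main observation is that the velocity $dQ_t/dt$ solves the same TD equation as $Q_t$, with a different reward. The new reward involves only the \emph{logarithmic} derivatives of the policy and of its stationary distribution. These are of order $\zeta_t$, however small the probabilities are. A boundedness lemma which is uniform in the sampling weights therefore bounds the velocity by $C\zeta_t$. To remove the initial velocity we multiply by the elapsed time, as in the classical smoothing estimates for parabolic equations.

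The adjoint form of the same lemma produces a norm which decreases at a rate at least the weighted \emph{absolute} error. This norm converts the velocity bound into \eqref{eq:intro}. It also serves as a Lyapunov function for the actor and for the finite network.

\subsection{Organisation of the analysis}
The algorithm and its limit are recalled in Section \ref{s:setting}, and the results are stated in Section \ref{s:main}. Section \ref{s:critic} treats the critic ODE, Section \ref{s:actor} the actor ODE, and Section \ref{s:finite} the finite network. Two estimates for softmax policies are proved in Appendix \ref{s:app}.

\section{Actor-Critic Algorithms}\label{s:setting}

\subsection{Markov Decision Processes}

Consider a Markov decision process (MDP) with finite state space $\X$, finite action space $\A$, transition kernel $p$, initial law $\rho_0$, reward $|r|\le1$ and discount factor $\gamma\in(0,1)$. Put
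\[
S=\X\times\A,\qquad M=\#S,\qquad m=\#\A,\qquad H=(1-\gamma)^{-1}.
\]
A policy $g$ induces the transition matrix $\PP_g(\xi,(x',a'))=p(x'|\xi)g(x',a')$ on $S$. Its action-value function, visiting measure and objective are
\[
V^g=(I-\gamma\PP_g)^{-1}r,\qquad \sigma^g=(\rho_0g)(I-\gamma\PP_g)^{-1},\qquad J(g)=\sum_\xi\sigma^g(\xi)r(\xi),
\]
where $(\rho_0g)(x,a)=\rho_0(x)g(x,a)$. All three are Lipschitz in $g$, with constants depending only on $\gamma$ and $M$. For a non-negative vector $d$ we write $d\cdot|e|=\sum_\xi d(\xi)|e(\xi)|$.

\begin{assumption}\label{as:irr}
$\PP_g$ is irreducible whenever $g$ is fully supported.
\end{assumption}

This is weaker than the assumption in \cite{LSW} that every state can be reached from every pair in exactly $n_0$ steps. Let $\pi^g$ be the stationary distribution of $\PP_g$. The measure $(1-\gamma)\sigma^g$ is the stationary distribution obtained when $p$ is replaced by $\tilde p=\gamma p+(1-\gamma)\rho_0$.

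The Markov chain tree theorem \cite{AT} states that, for an irreducible chain on $M$ points, the stationary probability of $\xi$ is proportional to a sum over the spanning trees directed towards $\xi$. Each tree contributes the product of its $M-1$ transition probabilities. Differentiating this formula gives the following form of O'Cinneide's perturbation bound \cite{OC}. For a locally Lipschitz path of fully supported policies, and almost every $t$,
\begin{equation}\label{eq:tree}
\Big|\frac{d}{dt}\log\pi^{g_t}(\xi)\Big|,\ \Big|\frac{d}{dt}\log\sigma^{g_t}(\xi)\Big|\le2(M-1)\omega_t,
\qquad \omega_t:=\max_{\xi'}\Big|\frac{d}{dt}\log g_t(\xi')\Big|.
\end{equation}

\subsection{Online Neural Network Actor-critic Algorithm}

The pairs $\xi$ are points of a Euclidean space. The actor and critic networks are
\[
P^N(\xi)=\frac1{\sqrt N}\sum_{i=1}^NB^i\varphi(U^i\cdot\xi),\qquad
Q^N(\xi)=\frac1{\sqrt N}\sum_{i=1}^NC^i\varphi(W^i\cdot\xi),
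\]
with parameters $\theta=(B^i,U^i)_i$ and $\vartheta=(C^i,W^i)_i$. At step $k$ the actor policy is $f^N_k=\mathrm{Softmax}(P^N_k)$, and the sampling policy is $g^N_k=\eta_{k/N}/m+(1-\eta_{k/N})f^N_k$.

The critic observes the chain $\xi_k=(x_k,a_k)$, where $a_k\sim g^N_k(x_k,\cdot)$ and $x_{k+1}\sim p(\cdot|\xi_k)$. The actor observes a chain $\tilde\xi_k$ generated in the same way from $\tilde p$, with independent randomness. The updates are
\begin{align*}
\vartheta_{k+1}&=\vartheta_k+\frac\alpha N\,\Delta_k\nabla_\vartheta Q^N_k(\xi_k),\qquad
\theta_{k+1}=\theta_k+\frac{\zeta_{k/N}}N\,\clip(Q^N_k(\tilde\xi_k))\nabla_\theta\log f^N_k(\tilde\xi_k),\\
\Delta_k&=r(\xi_k)+\gamma\sum_aQ^N_k(x_{k+1},a)g^N_k(x_{k+1},a)-Q^N_k(\xi_k),
\end{align*}
where $\alpha>0$ and $\clip$ is the projection onto $[0,2H]$.

\begin{assumption}\label{as:net}
The activation $\varphi$ is $C^2$, and $\varphi,\varphi',\varphi''$ are bounded by $1$. The initial pairs $(C^i,W^i)$ and $(B^i,U^i)$ are i.i.d.\ copies of $(c,w)$, where $|c|\le1$ and $\E[c\,|\,w]=0$. The kernel
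\[
A_{\xi,\xi'}=\E\big[\varphi(w\cdot\xi)\varphi(w\cdot\xi')+c^2\varphi'(w\cdot\xi)\varphi'(w\cdot\xi')\,\xi\cdot\xi'\big]
\]
is positive definite. (See \cite[Section 3]{LSW} for sufficient conditions.)
\end{assumption}

\begin{assumption}\label{as:rates}
The actor learning rate is $\zeta_t=(1+t)^{-\beta}$ with $\beta\in(0,1]$. The exploration rate $\eta_t$ is $(1+t)^{-\varepsilon}$ with $\varepsilon>0$, or $(1+\log^2(1+t))^{-1}$, or identically $0$.
\end{assumption}

In all cases $|d\eta_t/dt|\le C\eta_t/(1+t)$. We write $s_t=\int_0^t\zeta_u\,du$.

The limit ODE derived in \cite{LSW}, for $t=k/N$ and $N\to\infty$, is
\begin{align}
\frac{dQ_t}{dt}&=\alpha A\,\diag(\pi^{g_t})\,\delta_t,\qquad \delta_t:=r+\gamma\PP_{g_t}Q_t-Q_t,\label{eq:Q}\\
\frac{dP_t}{dt}&=\zeta_tAF_t.\label{eq:P}
\end{align}
Here $f_t=\mathrm{Softmax}(P_t)$, $g_t=\eta_t/m+(1-\eta_t)f_t$, and
\[
F_t(x,a)=\sigma^{g_t}(x,a)\,\clip(Q_t(x,a))-f_t(x,a)\sum_{a'}\sigma^{g_t}(x,a')\,\clip(Q_t(x,a')).
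\]
The vector field is locally Lipschitz with linear growth, so solutions are global. Our results on the ODE hold for every initial condition, and hence for the Gaussian one of \cite{LSW}.

\section{Main Result}\label{s:main}

The first theorem concerns \eqref{eq:Q} along an arbitrary path of policies. We allow $A$ to be singular. Taking for $A$ the Gram matrix of a family of features then covers every linear critic.

Let $\Ran$ be the range of $A$. For fully supported $g$, let $Q^g\in\Ran$ be the TD fixed point, defined by $A\,\diag(\pi^g)(r+\gamma\PP_gQ^g-Q^g)=0$. It exists and is unique because $q^\top\diag(\pi^g)(I-\gamma\PP_g)q>0$ for $q\ne0$ \cite{TVR}. If $A$ is invertible, then $Q^g=V^g$.

\begin{theorem}[Entrywise Tracking]\label{thm:main}
Let Assumption \ref{as:irr} hold and let $A\neq0$ be symmetric positive semidefinite. There is a constant $C_A$, depending only on $A$, with the following property. Let $g_t$ be any locally Lipschitz path of fully supported policies, and let $Q_t$ solve \eqref{eq:Q} with $Q_0\in\Ran$. Then $\|Q_t\|_\infty\le C_A(H+\|Q_0\|_\infty)$, and for all $0<\tau\le t$,
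\begin{equation}\label{eq:main}
\sum_\xi\pi^{g_t}(\xi)\,|Q_t(\xi)-Q^{g_t}(\xi)|
\le\frac{C_AH^2(H+\|Q_0\|_\infty)}{\alpha}\Big(\frac1\tau+\operatorname*{ess\,sup}_{[t-\tau,t]}\omega\Big).
\end{equation}
\end{theorem}

\begin{corollary}[Critic Convergence]\label{cor:critic}
Under Assumptions \ref{as:irr}--\ref{as:rates}, every solution of \eqref{eq:Q}--\eqref{eq:P} satisfies
\[
|Q_t(\xi)-V^{g_t}(\xi)|\le C(1+\|Q_0\|_\infty)\min\Big\{1,\frac{\zeta_t}{\pi^{g_t}(\xi)}\Big\},\qquad \xi\in S,\ t\ge1.
\]
The constant $C$ does not depend on $p$, $r$, $\rho_0$ or $P_0$.
\end{corollary}

Inserting $\pi^{g_t}\ge c\eta_t^{n_0}$ and $\|V^{g_t}-V^{f_t}\|_\infty\le C\eta_t$ recovers the power-law critic bound of \cite{LSW}.

To test sharpness, let $\bar f(s)$ be a $1$-periodic Lipschitz path of policies, each of whose entries is either always zero or always positive. Put
\begin{equation}\label{eq:loop}
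g_t=\eta_t/m+(1-\eta_t)\bar f(s_t),\qquad \zeta_t=(1+t)^{-\beta},\quad\eta_t=(1+t)^{-\varepsilon},
\end{equation}
with $\beta\in(0,1]$ and $\varepsilon>0$. Then $\omega_t\le C\zeta_t$. Each entry of $g_t$ has order $1$ or $\eta_t$. By the tree theorem there are therefore integers $n(\xi)\ge0$ with $\pi^{g_t}(\xi)\asymp\eta_t^{n(\xi)}$.

\begin{theorem}[Sharpness]\label{thm:sharp}
Let Assumption \ref{as:irr} hold and let $A$ be positive definite. Suppose that, for some $s'<s''$, no entry of $A^{-1}(V^{\bar f(s'')}-V^{\bar f(s')})$ vanishes. Let $Q_t$ solve \eqref{eq:Q} along \eqref{eq:loop}. Then
\[
\|Q_t-V^{g_t}\|_\infty\to0\quad\Longleftrightarrow\quad\beta>\varepsilon\max_\xi n(\xi).
\]
When this holds, the Bellman residual satisfies, at every pair $\xi$,
\[
0<\limsup_{t\to\infty}\frac{\pi^{g_t}(\xi)}{\zeta_t}\,|\delta_t(\xi)|<\infty .
\]
\end{theorem}

If $V^{\bar f(s)}$ is not constant, the hypothesis holds for Lebesgue almost every $A$, since it only excludes finitely many hyperplanes for $A^{-1}$. The interference caused by the kernel is thus one-sided. For such kernels a moving value anywhere disturbs every rare pair, while the rare pairs disturb the frequent ones only at order $\zeta_t$.

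For the actor, only the states in the support of $\rho_0$ need to be explored. Write $\pi^g(x)=\sum_a\pi^g(x,a)$. Let $n_*\ge0$ be any exponent for which there is $c>0$ such that
\begin{equation}\label{eq:nstar}
\pi^g(x)\ge c\,\eta^{n_*}\quad\text{whenever $\rho_0(x)>0$, $\eta\in[0,1]$, and $g\ge\eta/m$ is fully supported},
\end{equation}
with the convention $0^0=1$.

One can always take $n_*=\min\{n_0,\#\X-1\}$. Indeed, some state has stationary probability at least $1/\#\X$, and each step of a shortest path from it to $x$ has probability at least $c\eta$. If every deterministic policy makes the state chain irreducible, one can take $n_*=0$, because the path can then use the most likely action of $g$ at each state.

\begin{theorem}[Actor Convergence]\label{thm:actor}
Let Assumptions \ref{as:irr}--\ref{as:rates} hold, let $r\ge0$, and suppose $\kappa_t:=\zeta_t\eta_t^{-n_*}\to0$. (The choice $\eta\equiv0$ is allowed when $n_*=0$.) For every solution of \eqref{eq:Q}--\eqref{eq:P} there is a deterministic policy $u$ such that, as $t\to\infty$,
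\begin{align}
\|\nabla_PJ(f_t)\|+|J(f_t)-J(u)|&=O(1/s_t+\eta_t),\label{eq:actor}\\
\pi^{g_t}\cdot|Q_t-V^{g_t}|&=O(1/t+\zeta_t\eta_t).\label{eq:improved}
\end{align}
If moreover $\int_0^\infty\zeta_t\eta_t\,dt<\infty$ and $J$ is not constant, then $\|\nabla_PJ(f_t)\|\asymp1/s_t$.
\end{theorem}

\begin{remark}
The bound in \cite{LSW} is $\min_{t\le T}\|\nabla_PJ(f_t)\|^2=O(1/s_T)$. Convergence of the final iterate is obtained there, without a rate, for schedules which all satisfy $\kappa_t\to0$ and $\int\zeta_t\eta_t\,dt<\infty$. For those schedules Theorem \ref{thm:actor} gives the exact order $\|\nabla_PJ(f_T)\|^2\asymp1/s_T^2$.

Optimising over $\beta$ and $\varepsilon$ in \eqref{eq:actor} gives $\|\nabla_PJ(f_T)\|^2=O(T^{-a})$ for any $a<2/(n_*+1)$. The corresponding range in \cite{LSW}, for the best iterate, is $a<2/(n_0+3)$. We assume $r\ge0$ because the clip erases negative values.
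\end{remark}

The last theorem is about the algorithm itself. It does not use Assumption \ref{as:irr}.

\begin{theorem}[Finite Width]\label{thm:finite}
Let Assumptions \ref{as:net} and \ref{as:rates} hold. There is a constant $C$, independent of $p$, $r$ and $\rho_0$, such that the following holds. If $1\le T=T_N=o(N^{1/8})$, then with probability tending to $1$ as $N\to\infty$,
\begin{equation}\label{eq:finite}
\frac1{NT}\sum_{k<NT}\big|Q^N_k(\xi_k)-V^{g^N_k}(\xi_k)\big|\le C\,\frac{1+\|Q^N_0\|_\infty+s_T}{T}.
\end{equation}
\end{theorem}

For $\beta<1$ the right side has order $\zeta_T$. The mean error over the visits to any one pair is then at most of order $\zeta_T$ divided by the observed frequency of that pair.

\section{Analysis of the critic ODE}\label{s:critic}

Call $(d,\mathsf P)$ \emph{admissible} if $\mathsf P$ is a stochastic matrix on $S$, $d\in[0,1]^S$, and $\gamma\,d\,\mathsf P\le d$ entrywise. For such a pair put
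\[
D=\diag(d),\qquad L=D(I-\gamma\mathsf P).
\]
The pair $(\pi^g,\PP_g)$ is admissible. On $\Ran$ we use the inner product determined by $\langle Ay,q\rangle=y^\top q$, with norm $|\cdot|_A$.

\subsection{Estimates that are uniform in the sampling weights}

\begin{lemma}\label{lem:bounded}
There is $K\ge1$, depending only on $A$, with the following property. Let $(d_t,\mathsf P_t)$ be a measurable admissible path and let $y_t\in\mathbb R^S$ be bounded and measurable. Let $q_t\in\Ran$ be absolutely continuous and solve one of the two equations
\[
q_t'=\alpha A(D_ty_t-L_tq_t),\qquad\qquad q_t'=\alpha A(D_ty_t-L_t^\top q_t).
\]
Then $\|q_t\|_\infty\le K\big(\|q_0\|_\infty+H\sup_u\|y_u\|_\infty\big)$ for all $t\ge0$.
\end{lemma}

\begin{proof}
Fix any $\bar y>H\sup_u\|y_u\|_\infty$.

\emph{Step 1: a balanced flow.} Add a point $\partial$ to $S$ and extend all vectors by $0$ there. For an admissible pair and $\xi,\xi'\in S$, set
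\[
\mu(\xi,\xi')=\gamma d(\xi)\mathsf P(\xi,\xi'),\qquad \mu(\xi,\partial)=(1-\gamma)d(\xi),\qquad \mu(\partial,\xi)=d(\xi)-\gamma(d\mathsf P)(\xi),
\]
and $\mu(\partial,\partial)=0$. Then $\mu\ge0$, and inflow equals outflow at every point of $S\cup\{\partial\}$. Also $(Lq)(\xi)=\sum_{\xi'}\mu(\xi,\xi')(q(\xi)-q(\xi'))$.

Write $\nabla z(\xi,\xi')=z(\xi)-z(\xi')$, and let sums run over all ordered pairs in $S\cup\{\partial\}$. The balance of $\mu$ gives, for any vectors $z,w$,
\[
z^\top Lz=\tfrac12\sum\mu\,(\nabla z)^2,\qquad z^\top Lw=-\sum\mu\,\nabla z\;w(\xi'),\qquad z^\top L^\top w=\sum\mu\,\nabla z\;w(\xi).
\]
Using the edges into $\partial$, we also have $|z^\top Dy|\le\bar y\sum\mu|\nabla z|$. Hence, for $q=z+w$ and $\tilde L\in\{L,L^\top\}$,
\begin{equation}\label{eq:flow}
z^\top(Dy-\tilde Lq)\le\sum\mu\,|\nabla z|\,\big(\bar y+\|w\|_\infty-\tfrac12|\nabla z|\big).
\end{equation}

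\emph{Step 2: a Lyapunov function.} Let $v_{\xi\xi'}=A(\mathbf 1_\xi-\mathbf 1_{\xi'})$, where $\mathbf 1_\xi$ is a coordinate vector and $\mathbf 1_\partial=0$. Then $\langle v_{\xi\xi'},z\rangle=\nabla z(\xi,\xi')$ for $z\in\Ran$. Let $\mathcal E$ be the finite family of subspaces spanned by subsets of these vectors, including $\{0\}$.

Let $v_+$ be the largest norm of a vector $v_{\xi\xi'}$. Let $v_-\in(0,v_+]$ be the smallest non-zero distance from such a vector to a member of $\mathcal E$. Define
\[
\Lambda=\frac{5v_+}{v_-},\qquad R_E=\frac{\bar y}{v_+}\Lambda^{\dim E},\qquad
\Phi(q)=\max_{E\in\mathcal E}\big\{|q-\Pi_Eq|_A^2+R_E^2\big\},
\]
where $\Pi_E$ is the orthogonal projection onto $E$.

Suppose $E$ attains the maximum at $q$, and put $w=\Pi_Eq$, $z=q-w$. Comparison with the subspace $\{0\}$ gives $|w|_A\le R_E$. Since $w(\xi)=\langle v_{\xi\partial},w\rangle$, it follows that
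\begin{equation}\label{eq:small}
\bar y+\|w\|_\infty\le2v_+R_E .
\end{equation}
Let $v=v_{\xi\xi'}$. If $v\in E$, then $\nabla z(\xi,\xi')=0$. Otherwise, comparison with $E'=E+\mathbb Rv$ gives
\[
\frac{\langle v,z\rangle^2}{\dist(v,E)^2}=|\Pi_{E'}q|_A^2-|\Pi_Eq|_A^2\ge(\Lambda^2-1)R_E^2 ,
\]
and so $|\nabla z(\xi,\xi')|\ge v_-(\Lambda^2-1)^{1/2}R_E\ge4v_+R_E$. In view of \eqref{eq:small}, every term on the right of \eqref{eq:flow} is non-positive.

\emph{Step 3: conclusion.} The function $\Phi(q_t)$ is absolutely continuous. At almost every $t$, its derivative equals that of any term attaining the maximum, which is
\[
2\langle z,q_t'\rangle=2\alpha z^\top(D_ty_t-\tilde L_tq_t)\le0 .
\]
Thus $|q_t|_A^2\le\Phi(q_t)\le\Phi(q_0)\le|q_0|_A^2+(\bar y\Lambda^M/v_+)^2$. The claim follows from the equivalence of norms on $\Ran$.
\end{proof}

\begin{lemma}\label{lem:norm}
There is a norm $\Nm$ on $\Ran$, depending only on $A$ and $\gamma$, with $\Nm(e)\le C_AH\|e\|_\infty$, such that for every admissible pair and $0\le h\le1$,
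\begin{equation}\label{eq:norm}
\Nm(e-hALe)\le\Nm(e)-h\,d\cdot|e|+C_AHh^2\|e\|_\infty .
\end{equation}
\end{lemma}

\begin{proof}
For a measurable admissible path, let $e_t$ solve $e_t'=-AL_te_t$ with $e_0=e$. Define
\[
\Nm(e)=\sup\int_0^\infty d_t\cdot|e_t|\,dt,
\]
where the supremum is over all such paths.

To bound it, fix a path and a time $T$. Put $y_t=\operatorname{sign}(e_t)$, and solve $-\psi_t'=A(D_ty_t-L_t^\top\psi_t)$ backwards from $\psi_T=0$. Lemma \ref{lem:bounded}, applied in reversed time, gives $\|\psi_0\|_\infty\le KH$. Moreover $\frac d{dt}\langle\psi_t,e_t\rangle=-y_t^\top D_te_t=-d_t\cdot|e_t|$. Therefore
\[
\int_0^Td_t\cdot|e_t|\,dt=\langle\psi_0,e\rangle\le C_AH\|e\|_\infty .
\]
So $\Nm$ is finite. It is a supremum of seminorms, and the choice $d\equiv1$, $\mathsf P=I$ shows that it is positive on non-zero vectors. Hence it is a norm.

Using a fixed pair on $[0,h]$ and an arbitrary path afterwards gives
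\[
\Nm(e)\ge\int_0^hd\cdot|\exp(-uAL)e|\,du+\Nm(\exp(-hAL)e).
\]
Expanding the exponentials yields \eqref{eq:norm}.
\end{proof}

\subsection{Entrywise Tracking (Proof of Theorem \ref{thm:main} and Corollary \ref{cor:critic})}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $(d_t,\mathsf P_t)=(\pi^{g_t},\PP_{g_t})$. Equation \eqref{eq:Q} reads $Q'=\alpha A(Dr-LQ)$. By Lemma \ref{lem:bounded},
\[
\|Q_t\|_\infty\le\bar Q:=K(\|Q_0\|_\infty+H),\qquad\|\delta_t\|_\infty\le3\bar Q .
\]
The velocity $Q'=\alpha AD\delta$ is locally Lipschitz. Differentiating it gives, almost everywhere,
\[
Q''=\alpha A(D\chi-LQ'),\qquad \chi_t(\xi):=\delta_t(\xi)\,\frac{d}{dt}\log\pi^{g_t}(\xi)+\gamma(\mathsf P_t'Q_t)(\xi).
\]
Since $|\mathsf P_t'|\le\omega_t\mathsf P_t$ entrywise, \eqref{eq:tree} gives $\|\chi_t\|_\infty\le6M\bar Q\,\omega_t$.

Let $t_0=t-\tau$, and let $\bar\omega$ be the essential supremum of $\omega$ on $[t_0,t]$. On this interval put $q_u=(u-t_0)Q'_u$. The extra term in its derivative is $Q'=\alpha AD\delta$, which again has the form of a reward term. Thus
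\[
q_u'=\alpha A\Big(D_u\big(\delta_u+(u-t_0)\chi_u\big)-L_uq_u\Big),\qquad q_{t_0}=0 .
\]
A second application of Lemma \ref{lem:bounded} gives
\begin{equation}\label{eq:velocity}
\|Q_t'\|_\infty\le KH\bar Q\,(3/\tau+6M\bar\omega).
\end{equation}

Finally let $e=Q_t-Q^{g_t}$, so that $Q_t'=-\alpha AL_te$. By the triangle inequality, the left side of \eqref{eq:norm} is at least $\Nm(e)-h\Nm(AL_te)$. Letting $h\downarrow0$ gives
\[
\alpha\,\pi^{g_t}\cdot|e|\le\Nm(Q_t')\le C_AH\|Q_t'\|_\infty .
\]
Together with \eqref{eq:velocity}, this proves \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:critic}]
We have $|f_t'|\le2\|P_t'\|_\infty f_t$, and $g_t$ dominates both $(1-\eta_t)f_t$ and $\eta_t/m$. Hence
\begin{equation}\label{eq:omega}
\omega_t\le C\zeta_t\|F_t\|+\frac C{1+t}.
\end{equation}
The clip makes $F_t$ bounded, so $\omega_t\le C\zeta_t$. Apply Theorem \ref{thm:main} with $\tau=t/2$, and use $\zeta_{t/2}\le2\zeta_t$ and $1/t\le2\zeta_t$ for $t\ge1$. The other term in the minimum follows from the bound on $\|Q_t\|_\infty$.
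\end{proof}

\subsection{Sharpness (Proof of Theorem \ref{thm:sharp})}

\begin{proof}
Let $e_t=Q_t-V^{g_t}$, so that $\delta_t=-(I-\gamma\PP_{g_t})e_t$. Stationarity and Theorem \ref{thm:main} give
\[
\pi^{g_t}\cdot|\delta_t|\le2\,\pi^{g_t}\cdot|e_t|=O(\zeta_t).
\]
This proves that the upper limit in the theorem is finite, and that $e_t\to0$ when $\beta>\varepsilon\max_\xi n(\xi)$.

Conversely, suppose $e_t\to0$ and fix $\xi$. Let $t_k'$ and $t_k''$ be the times at which $s_t$ equals $s'+k$ and $s''+k$. By \eqref{eq:Q}, as $k\to\infty$,
\[
\alpha\int_{t_k'}^{t_k''}\pi^{g_t}(\xi)\delta_t(\xi)\,dt=\big[A^{-1}(Q_{t_k''}-Q_{t_k'})\big](\xi)\longrightarrow\big[A^{-1}(V^{\bar f(s'')}-V^{\bar f(s')})\big](\xi)\ne0 .
\]
The integral of $\zeta_t$ over the same interval is $s''-s'$. Hence $\limsup\pi^{g_t}(\xi)|\delta_t(\xi)|/\zeta_t>0$. Since $\delta_t\to0$, the ratio $\pi^{g_t}(\xi)/\zeta_t\asymp t^{\beta-\varepsilon n(\xi)}$ is unbounded. Therefore $\beta>\varepsilon n(\xi)$.
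\end{proof}

\section{Analysis of the actor ODE (Proof of Theorem \ref{thm:actor})}\label{s:actor}

Let $\mathcal J$ be the finite set of the values $J(u)$ of deterministic policies $u$. The following lemma is proved in Appendix \ref{s:app}.

\begin{lemma}\label{lem:softmax}
Under Assumption \ref{as:irr} there is a constant $C$ such that, for all $P$ and $f=\mathrm{Softmax}(P)$,
\[
\|\nabla_P^2J(f)\|\le C\|\nabla_PJ(f)\|,\qquad\dist(J(f),\mathcal J)\le C\|\nabla_PJ(f)\| .
\]
\end{lemma}

In this section constants may depend on the MDP and on the initial condition. We use $s=s_t$ as the time variable and write a dot for $d/ds$. Differential inequalities hold for almost every large $s$. Put
\[
e=Q-V^g,\qquad G=\|\nabla_PJ(f)\|,\qquad E=\sigma^g\cdot|e|,\qquad b=\eta+\frac1{1+s},\qquad Y=G+b .
\]
For every schedule in Assumption \ref{as:rates}, $b$ decreases to $0$ and $|\dot\eta|\le|\dot b|\le Cb^2$. Indeed, $|\dot\eta|\le C\eta/(1+s)$ if $\beta<1$, while for $\beta=1$ the function $\eta$ is $\exp(-\varepsilon s)$, $(1+s^2)^{-1}$ or $0$. For these schedules, $\kappa_t\to0$ implies that $\kappa_t$ is eventually decreasing and is $O(t^{-c})$ for some $c>0$.

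\paragraph{Step 1: differential inequalities.}
Since $r\ge0$, we have $|\clip(Q)-V^g|\le|e|$. If $\clip(Q)$ is replaced by $V^f$ and $\sigma^g$ by $\sigma^f$, then $F$ becomes $\nabla_PJ(f)$, by \eqref{eq:pg}. Hence $\|F-\nabla_PJ(f)\|\le C(\eta+E)$. From $\dot P=AF$, Young's inequality and Lemma \ref{lem:softmax},
\begin{equation}\label{eq:JY}
\dot J\ge cY^2-Cb^2-CYE,\qquad|\dot G|\le CG(G+\eta+E),\qquad|\dot Y|\le CY(Y+E).
\end{equation}

By \eqref{eq:nstar}, $\rho_0g\le C\eta^{-n_*}\pi^g$. Multiplying by $(I-\gamma\PP_g)^{-1}$ gives $\sigma^g\le C\eta^{-n_*}\pi^g$, and so
\begin{equation}\label{eq:E}
E\le C\eta^{-n_*}\,\pi^g\cdot|e| .
\end{equation}
The error solves $de/dt=-\alpha AL_te-dV^g/dt$, and $\|dV^g/dt\|\le C\zeta(Y+E)$. Letting $h\downarrow0$ in \eqref{eq:norm} gives
\[
\frac{d}{dt}\Nm(e)\le-\alpha\,\pi^g\cdot|e|+C\zeta(Y+E).
\]
Set $Z=\kappa\,\Nm(e)$. Then $Z=O(\kappa)$ by Theorem \ref{thm:main}. By \eqref{eq:E} and the monotonicity of $\kappa$, we have $\dot Z\le-cE+C\kappa(Y+E)$. Therefore
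\[
\frac d{ds}(ZY)\le-cYE+C\kappa Y(Y+E).
\]

Define $\Psi=J(f)-C_1ZY$, with $C_1$ large enough to absorb the term $CYE$ in \eqref{eq:JY}. Since $\kappa\to0$, we get $\dot\Psi\ge cY(Y+E)-Cb^2$. By \eqref{eq:JY} and Lemma \ref{lem:softmax}, the bounded function $\Psi$ satisfies
\begin{equation}\label{eq:Psi}
\dot\Psi\ge c\,(Y^2+|\dot Y|)-Cb^2,\qquad\varrho:=\dist(\Psi,\mathcal J)\le CY .
\end{equation}

\paragraph{Step 2: proof of \eqref{eq:actor}.}
By \eqref{eq:Psi}, there is $c_1>0$ such that, for all large $K_1$, we have $\dot\Psi\ge c_1\varrho^2$ wherever $\varrho\ge K_1b/2$. Fix such a $K_1>1/c_1$. Since $|\dot b|\le Cb^2$, we may take $K_1$ so large that both functions $\Psi\pm K_1b$ are strictly increasing wherever $\varrho\ge K_1b/2$.

For large $s$ the bands $\{|\Psi-j|\le K_1b\}$, $j\in\mathcal J$, are disjoint, and $\Psi$ can cross their boundaries only upwards. So $\Psi$ eventually stays in one band or stays outside all of them.

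In the second case $\dot\Psi\ge c_1\varrho^2$, so $\Psi$ increases to a limit $j$, which must belong to $\mathcal J$. Eventually $\varrho=j-\Psi$ and $\dot\varrho\le-c_1\varrho^2$. This gives $\limsup s\varrho\le1/c_1$, contradicting $\varrho\ge K_1/(1+s)$. Hence $|\Psi-j|\le K_1b$ for some $j\in\mathcal J$ and all large $s$.

Now integrate \eqref{eq:Psi} over $I=[s,s+1/b(s)]$. As $b$ is decreasing, $\int_I(Y^2+|\dot Y|)\le Cb(s)$. Therefore
\[
Y(s)\le\min_IY+\int_I|\dot Y|\le\Big(b(s)\int_IY^2\Big)^{1/2}+Cb(s)\le Cb(s).
\]
Also $|J(f)-j|\le|\Psi-j|+C_1ZY\le Cb$. This proves \eqref{eq:actor}.

\paragraph{Step 3: proof of \eqref{eq:improved}.}
For $\beta=1$ this is Corollary \ref{cor:critic}, and \eqref{eq:E} gives $E\le C\kappa$.

Let $\beta<1$, and index all quantities by $t$. Then $\zeta_tb_t\asymp1/t+\zeta_t\eta_t$ and $b_{t/2}\le Cb_t$. By \eqref{eq:omega} and Step 2, $\omega\le C\zeta(b+E)$. Theorem \ref{thm:main} and \eqref{eq:E} give
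\[
\pi^{g_t}\cdot|e_t|\le C\zeta_t\Big(b_t+\sup_{[t/2,t]}E\Big),\qquad E_t\le C\kappa_t\Big(b_t+\sup_{[t/2,t]}E\Big).
\]
The function $E$ is bounded and $\kappa_t=O(t^{-c})$. By induction, $E_t=O(b_t+t^{-ic})$ for every integer $i\ge0$, and so $E_t=O(b_t)$. Substituting this back proves \eqref{eq:improved} and gives $E\le C\kappa b$.

\paragraph{Step 4: the lower bound.}
Suppose $\int\eta\,ds<\infty$. Then $\eta=o(1/s)$ by monotonicity, so $G=O(1/s)$. The bounds on $E$ in Step 3 give $\int E\,ds<\infty$.

If $\nabla_PJ$ vanished at one point, Lemma \ref{lem:softmax} and Gronwall's inequality along line segments would make $J$ constant. So $G>0$, and \eqref{eq:JY} gives
\[
\frac d{ds}\frac1G\le C+\frac{C(\eta+E)}G .
\]
Gronwall's inequality yields $1/G\le C(1+s)$. \qed

\section{Analysis of the pre-limit process (Proof of Theorem \ref{thm:finite})}\label{s:finite}

We do not use a Poisson equation, since its solution depends on the mixing time. Instead, we show that the empirical distribution of a block of samples is close to an admissible weight, whether or not the chain has mixed.

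We drop the superscript $N$ from $P_k,Q_k,g_k$ and put $e_k=Q_k-V^{g_k}$. Throughout, $N$ is large. Since $T^2=o(N^{1/4})$, we can choose $R=R_N$ with $R/T\to\infty$ and $RT=o(N^{1/4})$. Let $k_*$ be the first $k$ with $\|Q_k\|_\infty>R$. Put
\[
\ell=\lceil N^{2/3}\rceil,\qquad h=\ell/N,\qquad n=\lceil T/h\rceil,\qquad I_j=\{j\ell,\dots,(j+1)\ell-1\}\quad(0\le j<n).
\]

\paragraph{Step 1: increments.}
Let $k<\min\{k_*,n\ell\}$. Then $|\Delta_k|\le3R$, so each $C^i$ moves by at most $CRN^{-3/2}$ per step, and by $CRT/\sqrt N\le1$ in total. Thus $|C^i|\le2$, and the increments of $W^i$ obey a bound of the same form.

It follows that the empirical kernel $A^N_k(\xi,\xi')=\nabla_\vartheta Q_k(\xi)\cdot\nabla_\vartheta Q_k(\xi')$ is bounded, and
\[
\|A^N_k-A\|\le a_N:=\|A^N_0-A\|+CRT/\sqrt N,\qquad\E\,a_N\le CRT/\sqrt N .
\]
The last bound holds because $A_0^N$ is an average of bounded i.i.d.\ matrices with mean $A$. Taylor's formula, whose remainder is $O(R^2N^{-5/2})$, gives
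\begin{equation}\label{eq:step}
Q_{k+1}-Q_k=\frac\alpha N\Delta_kA\mathbf 1_{\xi_k}+O\Big(\frac{Ra_N}N\Big),\qquad\|Q_{k+1}-Q_k\|\le\frac{CR}N .
\end{equation}
The clip is bounded, so the same argument gives $\|P_{k+1}-P_k\|\le C\zeta_{k/N}/N$ for all $k<n\ell$. Since $|d\eta_t/dt|\le C\zeta_t$,
\begin{equation}\label{eq:gstep}
\|g_{k+1}-g_k\|+\|V^{g_{k+1}}-V^{g_k}\|\le C\zeta_{k/N}/N .
\end{equation}

\paragraph{Step 2: an admissible weight for each block.}
Let $\mathcal F_k$ be generated by the initial parameters and by both chains up to step $k$. The policy $g_{k+1}$ is $\mathcal F_k$-measurable. Given $\mathcal F_k$, the pair $\xi_{k+1}$ has law $\PP_{g_{k+1}}(\xi_k,\cdot)$, and
\[
\E[\Delta_k|\mathcal F_k]=-\big((I-\gamma\PP_{g_k})e_k\big)(\xi_k).
\]
Define
\[
X_j=\frac1\ell\sum_{k\in I_j,\ k<k_*}\big(\Delta_k-\E[\Delta_k|\mathcal F_k]\big)\mathbf 1_{\xi_k},\qquad
X_j'=\frac1\ell\sum_{k\in I_j}\big(\mathbf 1_{\xi_{k+1}}-\PP_{g_{k+1}}(\xi_k,\cdot)\big).
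\]
By orthogonality of martingale differences, $\E\|X_j\|\le CR/\sqrt\ell$ and $\E\|X_j'\|\le C/\sqrt\ell$.

Let $\hat\pi_j=\ell^{-1}\sum_{k\in I_j}\mathbf 1_{\xi_k}$ and $\mathsf P_j=\PP_{g_{j\ell}}$. By \eqref{eq:gstep} and $1/\ell\le h$, we have $\hat\pi_j-\hat\pi_j\mathsf P_j=X_j'+O(h)$. Set
\[
d_j=(1-\gamma)\hat\pi_j(I-\gamma\mathsf P_j)^{-1}.
\]
This is a probability vector with $d_j-\gamma d_j\mathsf P_j=(1-\gamma)\hat\pi_j\ge0$, so $(d_j,\mathsf P_j)$ is admissible. Let $L_j$ be its matrix. The identity $(d_j-\hat\pi_j)(I-\gamma\mathsf P_j)=-\gamma(\hat\pi_j-\hat\pi_j\mathsf P_j)$ shows that
\begin{equation}\label{eq:close}
\|d_j-\hat\pi_j\|\le C(\|X_j'\|+h).
\end{equation}

\paragraph{Step 3: descent over a block.}
Suppose $(j+1)\ell\le k_*$. On $I_j$ we have $\|e_k\|_\infty\le2R$, $\|e_k-e_{j\ell}\|\le CRh$ and $\|\PP_{g_k}-\mathsf P_j\|\le Ch$. Put $\epsilon_j=\|X_j\|+R(\|X_j'\|+h+a_N)$. Summing \eqref{eq:step} and \eqref{eq:gstep} over the block and using \eqref{eq:close}, we obtain
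\[
e_{(j+1)\ell}=e_{j\ell}-\alpha hAL_je_{j\ell}+O\big(h(\zeta_{jh}+\epsilon_j)\big),\qquad
h\,d_j\cdot|e_{j\ell}|=\frac1N\sum_{k\in I_j}|e_k(\xi_k)|+O(h\epsilon_j).
\]
Lemma \ref{lem:norm}, applied with step $\alpha h$, now gives
\begin{equation}\label{eq:block}
\Nm(e_{(j+1)\ell})+\frac\alpha N\sum_{k\in I_j}|e_k(\xi_k)|\le\Nm(e_{j\ell})+Ch(\zeta_{jh}+\epsilon_j).
\end{equation}

\paragraph{Step 4: conclusion.}
We have $\sum_{j<n}h\zeta_{jh}\le1+s_T$ and
\[
\E\sum_{j<n}h\epsilon_j\le CRT\big(N^{-1/3}+RT/\sqrt N\big)\to0 .
\]
So the event $\{\sum_{j<n}h\epsilon_j\le1\}$ has probability tending to $1$. On this event, summing \eqref{eq:block} gives a constant $C_2$ such that, for all $j\le n$ with $j\ell\le k_*$,
\begin{equation}\label{eq:sum}
\|Q_{j\ell}\|_\infty+\frac1N\sum_{k<j\ell}|e_k(\xi_k)|\le C_2(1+\|Q_0\|_\infty+s_T).
\end{equation}
By Assumption \ref{as:net}, $\E\|Q_0\|_\infty^2\le M$. Also $s_T\le T=o(R)$. Hence the right side of \eqref{eq:sum} is at most $R/2$ with probability tending to $1$.

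Work on the intersection of these two events. If $k_*\le n\ell$, then \eqref{eq:sum} with $j=\lfloor k_*/\ell\rfloor$, together with \eqref{eq:step}, gives $\|Q_{k_*}\|_\infty\le R/2+CRh<R$. This contradicts the definition of $k_*$. So \eqref{eq:sum} holds for $j=n$, which proves \eqref{eq:finite}. \qed

\section{Conclusion}

The accuracy of the limit critic at a state-action pair is controlled by how often that pair is visited, although the kernel couples it to all the others. The critic needs no forced exploration to be accurate where the policy spends its time. For the actor to converge, it is enough that the critic's chain visits the states from which the actor's chain restarts at a rate much larger than $\zeta_t$.

The results have three limitations. The constant $C_A$ given by our proof grows at least exponentially with $M$, so the argument does not pass to infinite state spaces. Theorem \ref{thm:sharp} concerns prescribed policy paths, and we have not shown that the condition $\kappa_t\to0$ is necessary when the actor generates the path. Finally, Theorem \ref{thm:finite} is a time average, and we have not tried to optimise its horizon $N^{1/8}$.

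\appendix
\section{Estimates for Softmax Policies (Proof of Lemma \ref{lem:softmax})}\label{s:app}

Let $\bar V^f(x)=\sum_af(x,a)V^f(x,a)$, $\Adv^f(x,a)=V^f(x,a)-\bar V^f(x)$ and $\nu^f(x)=\sum_a\sigma^f(x,a)$. Let $\sigma^f_y$ be the visiting measure from the initial state $y$. The policy gradient theorem for softmax policies \cite[Lemma C.1]{AKLM} states that
\begin{equation}\label{eq:pg}
\frac{\partial\bar V^f(y)}{\partial P(\xi)}=\sigma^f_y(\xi)\Adv^f(\xi),\qquad
\Gamma(\xi):=\frac{\partial J(f)}{\partial P(\xi)}=\sigma^f(\xi)\Adv^f(\xi).
\end{equation}

\paragraph{The Hessian.}
Let $T_y$ be the hitting time of $y$ for the chain started from $\rho_0$. The strong Markov property gives $\nu^f(y)\le H\,\E[\gamma^{T_y}]$ and $\E[\gamma^{T_y}]\,\sigma_y^f\le\sigma^f$. Write $\partial'=\partial/\partial P(\xi')$. By \eqref{eq:pg},
\[
\nu^f(y)\,|\partial'\bar V^f(y)|\le H|\Gamma(\xi')| .
\]
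For $\xi=(x,a)$ we have
\[
\partial'\Gamma(\xi)=\Gamma(\xi)\,\partial'\log\sigma^f(\xi)+\sigma^f(\xi)\Big(\gamma\sum_yp(y|\xi)\,\partial'\bar V^f(y)-\partial'\bar V^f(x)\Big).
\]
Here $|\partial'\log\sigma^f|\le2M$ by \eqref{eq:tree}. Also $\gamma\sigma^f(\xi)p(y|\xi)\le\nu^f(y)$ and $\sigma^f(\xi)\le\nu^f(x)$. Hence $|\partial'\Gamma(\xi)|\le2M|\Gamma(\xi)|+2MH|\Gamma(\xi')|$.

\paragraph{The distance to $\mathcal J$.}
Let $u(x)$ be a most likely action of $f$ at $x$, so that $f(x,u(x))\ge1/m$. The performance difference lemma \cite{KL} states that
\[
J(u)-J(f)=\sum_x\nu^u(x)\Adv^f(x,u(x)).
\]
If $\nu^u(x)>0$, then $x$ can be reached under $u$ from the support of $\rho_0$ in fewer than $\#\X$ steps. Following that path under $f$ shows that $\sigma^f(x,u(x))\ge c$, where $c>0$ depends only on the MDP. Since $\nu^u\le H$, we conclude that $|J(u)-J(f)|\le(H/c)\sum_\xi|\Gamma(\xi)|$. \qed

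\end{document}
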